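\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\sloppy

\title{\Large{\textbf{COVER'S PARADOX IN LONG SECRETARY PROBLEMS OF BOUNDED RISK}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary's $n$ distinct numbers are shown in random order to a player, who stops on one of them and pays a nondecreasing function $q$ of its rank. Samuels asked whether the adversary can randomize so that the numbers are worth no more to the player than their relative ranks. Gnedin showed that he can in the game of googol, where only the best number counts, if $n \geq 3$. We answer the question for every fixed $q$ whose optimal rank-based risk is bounded in $n$, and all sufficiently large $n$. Among nonconstant such losses, googol is the only case with a positive answer. In every other case, a rule using a single random threshold strictly beats the best rank rule against every choice of numbers. The result covers all losses of polynomial growth, including the expected rank, for which the conclusion was known for even $n$. The hypothesis of bounded risk cannot be dropped.
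\end{abstract}

\section{Introduction}
\begin{quote}
Player 1 puts $n$ different numbers on $n$ slips, which are shuffled and then uncovered one by one. Player 2 must keep exactly one slip, and may keep it only at the moment it is uncovered. If it bears the $i$\textsuperscript{th} largest number, he pays $q(i)$.

The payment depends only on the order of the numbers. Can Player 2 profit, whatever Player 1 writes, from reading the numbers instead of merely comparing them?
\end{quote}
For $n = 2$ he can; this is Cover's paradox \cite{Cover}. Diamond \cite{Diamond} showed that the paradox persists for all $n$ in a related game, in which Player 2 predicts each successive relative rank. He contrasted this with the game of \textit{googol}, the case $q(1) < q(2) = q(3) = \cdots$ of the game above, where the paradox disappears. Indeed, following work of Samuels \cite{Samuels}, Ferguson \cite{Ferguson}, and Silverman and N\'{a}das \cite{SN}, Gnedin \cite{Gnedin94} constructed for each $n \geq 3$ an exchangeable distribution under which the best googol rule uses relative ranks alone. It is natural to ask which of these two behaviors is the usual one.

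For stopping games this question is due to Samuels, and was studied by Gnedin and Krengel \cite{GK}. They call an exchangeable distribution without ties \textit{$q$-noninformative} if, under it, no stopping rule does better than the best rule based on relative ranks. They give necessary and sufficient conditions for a distribution to have this property. Extending an impossibility theorem of Hill \cite{Hill}, they show that for each $n > 1$ certain losses admit no such distribution. For the expected rank, $q(i) = i$, they construct rules which strictly beat the rank rules under every exchangeable distribution, provided that $n$ is even.

The approximate version of the question is understood. By Gravin, Sun, and Tang \cite[Thm. 1.1]{GST}, Player 1 can make the advantage of reading the numbers arbitrarily small in any ordinal game. What Samuels' question asks, then, is whether Player 1 has a minimax strategy.

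We answer it for each fixed nondecreasing loss of \textit{bounded risk}, meaning that the optimal expected loss of rank rules is bounded in $n$, and for all sufficiently large $n$. This class contains all bounded losses and, by Mucci \cite{Mucci}, all losses of polynomial growth. Within it, Cover's paradox occurs for every nonconstant loss except that of googol. It occurs as soon as Player 2 is content with either of the two best numbers, or receives an arbitrarily small consolation for the second best. It also occurs for the expected rank for all large odd $n$.

In the games of Cover and Diamond, a player who sees only ranks is exactly indifferent between his options, and the numbers break the tie. An exact tie is also present in the expected rank problem with even $n$, at stage $n - 1$, and in the evenly divided two-pile game of \cite{Gnedin16}. A general secretary problem offers only near-ties, one at each cutoff of the optimal rule. Googol has a single cutoff, and Gnedin's theorem shows that Player 1 can defend it. We show that he cannot defend all the cutoffs of any other loss in our class at once.

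Our proof uses compactness, and gives no explicit bound on how large $n$ must be. In an appendix, we show that this bound must depend on $q$, and that the theorem fails for losses which grow fast enough.

\subsection{The classical case $n = 2$}
We recall Cover's argument in the form which we will generalize. Let $q(1) = 0$ and $q(2) = 1$, so that every rule based on ranks loses $\frac12$ on average. Player 2 picks a threshold, and keeps the first slip if and only if its number exceeds the threshold. According as $0$, $1$, or $2$ of the numbers exceed it, he improves on $\frac12$ by
\[ D(0) = 0, \qquad D(1) = \tfrac12, \qquad D(2) = 0. \]
No placement of the threshold hurts him, and one placement helps. A random threshold with full support finds that placement with positive probability.

\subsection{Notations and terminology}
A \textit{loss} is a nondecreasing function $q \colon \{1, 2, \ldots\} \to \mathbb{R}$, and $q(\infty)$ is its supremum. Player 1's numbers are $x_1 > \cdots > x_n$. The slip bearing $x_i$ has \textit{rank} $i$, and we call it slip $i$. We write $[G] = \{1, \ldots, G\}$, and $\E[X; F]$ for $\E[X \one_F]$.

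Let $\rho_k \in [k]$ be the rank of the $k$\textsuperscript{th} uncovered slip among the first $k$. These \textit{relative ranks} are independent and uniform. Let $S^n_k$ be the set of ranks of the first $k$ slips. It is a uniform $k$-subset of $[n]$, and is determined by $\rho_{k+1}, \ldots, \rho_n$. For any set $S$ of positive integers we write $s_1 < s_2 < \cdots$ for its elements, and put
\[ s_0 = 0, \qquad h_j = s_j - s_{j-1} - 1, \qquad H_j = h_1 + \cdots + h_j = s_j - j. \]
We call the $h_j$ the \textit{gaps} of $S$.

\begin{definition}
A \textit{rank rule} is a possibly randomized stopping rule which sees only $\rho_1, \rho_2, \ldots$. The least expected loss of a rank rule is $v_n$. The loss $q$ has \textit{bounded risk} if $\sup_n v_n < \infty$.
\end{definition}

Let $Q^n_r(k) = \E\, q(s_r)$, computed for $S = S^n_k$. This is the expected loss from stopping at stage $k$ on relative rank $r$. Let $V^n(k)$ be the least expected loss of a rank rule which passes the first $k$ slips. Then $Q^n_r(k)$ is nondecreasing in $r$ and nonincreasing in $k$, while $V^n(k)$ is nondecreasing. Let $k_r = k^n_r$ be the least $k \geq r$ such that $k = n$ or $Q^n_r(k) \leq V^n(k)$. We have $k_1 \leq k_2 \leq \cdots$, and by backward induction the rule
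\[ \tau_n = \min\{k \mid k \geq k_{\rho_k}\} \]
is an optimal rank rule. We write $R^n_k$ for the rank which it selects when started after stage $k$, so that $V^n(k) = \E\, q(R^n_k)$.

\begin{definition}
Given a threshold, call a slip \textit{high} if its number exceeds the threshold. A \textit{threshold rule} is a possibly randomized stopping rule which sees only the relative ranks of the uncovered slips and which of them are high. Its expected loss depends only on the total number $G \in \{0, \ldots, n\}$ of high slips. We write this loss as $v_n - D(G)$, and call $D$ the \textit{gain} of the rule.
\end{definition}

\section{Results}
There are finitely many deterministic threshold rules, so the gains form a polytope in $\mathbb{R}^{n+1}$. It contains $0$, the gain of $\tau_n$. We may therefore define
\begin{equation} \label{lp}
\gamma_n = \max \{ D(1) \mid D \text{ is a gain, and } D(G) \geq 0 \text{ for all } G \} \geq 0.
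\end{equation}

\begin{strategy} \label{strategy}
Player 2 draws a threshold from a continuous, strictly increasing distribution function $f$ on $\mathbb{R}$. He then plays a threshold rule which attains the maximum in the linear program (\ref{lp}).
\end{strategy}

Our main theorem is the following.

\begin{theorem} \label{main}
Let $q$ be a nondecreasing loss of bounded risk which is not constant on $\{2, 3, \ldots\}$. There are $\gamma > 0$ and $n_0$, depending only on $q$, such that for all $n \geq n_0$ and all $x_1 > \cdots > x_n$ the expected loss of Strategy \ref{strategy} is at most
\[ v_n - \gamma \cdot \left( f(x_1) - f(x_2) \right) < v_n. \]
\end{theorem}

\begin{corollary}
For a nondecreasing loss $q$ of bounded risk, the following are equivalent:
\begin{enumerate}[label=(\roman*), nosep]
\item $q$ is constant on $\{2, 3, \ldots\}$;
\item a $q$-noninformative distribution exists for every $n \geq 3$;
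\item a $q$-noninformative distribution exists for infinitely many $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), either $q$ is constant or the game is googol, so (ii) follows from Gnedin's theorem \cite{Gnedin94} quoted above. Clearly (ii) implies (iii). An exchangeable sequence without ties is a random set of numbers shown in uniformly random order. Averaging Theorem \ref{main} over that set shows that (iii) implies (i).
\end{proof}

\begin{remark}
What we prove is that $\liminf \gamma_n > 0$. Suppose that the threshold is an unreliable tip, claimed to separate the two largest numbers. For the losses of Theorem \ref{main} and large $n$, Player 2 can gain a constant when the tip is right, and lose nothing when it is wrong. In googol with $n \geq 3$, he can gain nothing on these terms.
\end{remark}

The proof has three parts. We first pass to the infinite secretary problem. We then show that if $\liminf \gamma_n = 0$, there is a possibly infinite prior on $G$ under which the threshold disturbs none of the ties at the relevant cutoffs. We finally show that no such prior exists.

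For the rest of this section $q$ satisfies the hypotheses of Theorem \ref{main}. We normalize it so that $q(1) = 0$, and so that $q(\infty) = 1$ if $q$ is bounded. Note that
\[ \bar{v} := \sup_n v_n < q(\infty). \]
For unbounded $q$ this is the hypothesis. For bounded $q$ it holds because a rank rule can select slip $1$ with probability at least $1/e$. The letters $c$ and $C$ denote positive constants which may change from line to line, and never depend on $n$ or $G$.

\subsection{The infinite problem}
We use the model of Gianini and Samuels \cite{GS}. Slips $1, 2, \ldots$ arrive at independent uniform times $T_1, T_2, \ldots$ in $(0, 1)$. The game with $n$ slips is obtained by ignoring all slips beyond the $n$\textsuperscript{th}, which changes no remaining slip's relative rank on arrival. Let $S_t = \{i \mid T_i \leq t\}$, with elements $s_j(t)$, and let $Q_r(t) = \E\, q(s_r(t))$. We use three standard facts.
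\begin{itemize}[nosep]
\item The gaps of $S_t$ are independent, with $P(h_j = h) = t(1-t)^h$.
\item The times $T_{s_1(t)}, T_{s_2(t)}, \ldots$ are independent and uniform on $(0, t)$, and are independent of $S_t$. We call the $\sigma$-field $\mathcal{H}_t$ which they generate the \textit{history}.
\item The arrival times of the slips of relative rank $1, 2, \ldots$ form independent Poisson processes of intensity $dt/t$.
\end{itemize}

Given cutoffs $0 < t_1 \leq t_2 \leq \cdots \leq 1$, put $m(y) = |\{r \mid t_r \leq y\}|$. The associated \textit{cutoff rule}, started at time $t$, selects the first slip which arrives at a time $y > t$ with relative rank at most $m(y)$. We denote its rank by $R_t$ and its time by $\sigma_t$. If there is no first such slip, we set $R_t = \infty$ and $\sigma_t = 1$. Let $V(t) = \E\, q(R_t)$.

The next lemma is essentially due to Mucci \cite{Mucci}, Gianini and Samuels \cite{GS}, and Gianini \cite{Gianini}. We include a proof of the form which we need.

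\begin{lemma} \label{limit}
We have $\liminf k^n_1 / n > 0$. Let $n$ run through a sequence along which $k^n_r / n \to t_r$ for every $r$, and use these limits as cutoffs.
\begin{enumerate}[label=(\alph*), nosep]
\item We have $t_r \to 1$, and $t_r < 1$ if and only if $q(r) < q(\infty)$. The function $V$ is finite on $[0, 1)$ and tends to $q(\infty)$ at $1$. There is $B \geq 1$ with $q(i) \leq B^i$ for all $i$.
\item Let $k/n \to t \in (0, 1)$. Then $P(\tau_n > k)$ has a positive limit, and $q(R^n_k) \to q(R_t)$ almost surely and in $L^1$. If $t > t_1$ or $q$ is bounded, then $q(s_r)$, computed for $S^n_k$, tends to $q(s_r(t))$ in the same senses.
\item For $t_1 < y < 1$, we have $Q_j(y) \leq V(y)$ if $j \leq m(y)$, and $Q_j(y) \geq V(y)$ otherwise. If $t_r < 1$, and if $t_r > t_1$ or $q$ is bounded, then $Q_r(t_r) = V(t_r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The best of the first $\lfloor \delta n \rfloor$ slips appears at a uniformly random stage. If $k_1/n \to 0$ along a sequence, then $\tau_n \leq \delta n$ with probability tending to $1$, and so $P(R^n_0 \leq M) \leq M\delta + o(1)$. As $M$ and $\delta$ are arbitrary, $v_n \to q(\infty)$, which contradicts $\bar{v} < q(\infty)$.

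The stage of slip $i$, divided by $n$, tends to $T_i$ uniformly in $i \leq n$, almost surely. It follows that $R^n_k \to R_t$ in $\{1, 2, \ldots, \infty\}$ whenever $k/n \to t < 1$, and likewise for the $s_r$ if $t > 0$. By Fatou's lemma, $V(0) \leq \liminf v_n$.

On the other hand, $v_n$ is at most the expected loss of any cutoff rule. Indeed, Player 2 can simulate the arrival times and the slips beyond the $n$\textsuperscript{th}, follow that rule, and keep his last slip if it selects none of his own. Hence $v_n \to V(0)$, the cutoffs $t_r$ are optimal among all cutoffs, and $q(R^n_0) \to q(R_0)$ in $L^1$ by Scheff\'{e}'s lemma.

Let $t_\infty = \sup t_r$ and $p(y) = \exp(-\int_0^y m(z)\, dz/z)$. Then, with $\infty \cdot 0 = 0$,
\[ V(0) = \int_0^{t_\infty} p(y) \sum_{j \leq m(y)} Q_j(y)\, \frac{dy}{y} + q(\infty)\, p(t_\infty). \]
In particular $t_1 < t_\infty$. Dividing all cutoffs by $t_\infty$ changes this expression only by replacing $Q_j(y)$ with $Q_j(y / t_\infty)$. Each $Q_j$ is nonincreasing, and $Q_1$ is strictly decreasing where it is finite. Optimality therefore forces $t_\infty = 1$.

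Now $P(\tau_n > k) \to p(t) > 0$. The event $\{\tau_n > k\}$ is independent of $R^n_k$, and on it $R^n_k = R^n_0$. So $q(R^n_k)$ is uniformly integrable, and $V^n(k) \to V(t) < \infty$. For $t > t_1$, Fatou's lemma gives $Q_1(t) \leq V(t)$, whence $q(i) = O((1-t)^{-i})$ for every such $t$. This provides $B$. Together with the bound $P(s_r > i) \leq \binom{i}{r-1}(1 - k/n)^{i-r+1}$, it also gives the uniform integrability of $q(s_r)$ needed to finish (b).

Part (c) follows by taking limits in the inequalities which define $k_j$. Finally, $P(R_t \leq M) \leq M(1-t)$, so $V(t) \to q(\infty)$ as $t \to 1$, whereas $Q_r(t) \to q(r)$. Also $V(t) < q(\infty)$ for $t < 1$, since $P(R_t = 1) > 0$. With (c), these facts show that $t_r < 1$ exactly when $q(r) < q(\infty)$.
\end{proof}

The following estimates say that, late in the game, few good slips remain hidden, even when outcomes are weighted by the loss.

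\begin{lemma} \label{tails}
Let $S$ be $S^n_k$ with $\eps = 1 - k/n$, or $S_t$ with $\eps = 1 - t$. Fix $K \geq 1$ and $\delta > 0$. There is $\eps_0 > 0$ such that for $\eps \leq \eps_0$ and all $1 \leq d, j \leq |S|$:
\begin{enumerate}[label=(\alph*), nosep]
\item if $d \leq j$ and $KN < j$, then $\E[K^{H_d}; H_d \geq 1 \mid H_j = N] \leq (1 - KN/j)^{-d} - 1$;
\item $\E K^{s_j} \leq 2(2K)^j$ and $\E[K^{s_j}; H_j > \delta j] \leq \eps^{\delta j / 2}$;
\item $\E[K^{s_d} q(s_j)] \leq (4KB)^d (1 + \E\, q(s_j))$;
\item if $S = S^n_k$ and $k < n$, then $\E[K^{s_d} q(R^n_k)] \leq C (1 + V^n(k))$, where $C$ depends only on $K$, $B$, and $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $H_j = N$, the vector $(h_1, \ldots, h_j)$ is uniform among nonnegative integer vectors with sum $N$. The probability that its first $d$ entries are at least $n_1, \ldots, n_d$, where $\sum n_i = a \leq N$, is $\binom{N-a+j-1}{j-1} / \binom{N+j-1}{j-1} \leq (N/j)^a$. Multiply by $K^a$ and sum over $(n_1, \ldots, n_d) \neq 0$.

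(b) If $H_j \geq N$, then some $N$ elements of $[j + N - 1]$ are missing from $S$. So $P(H_j \geq N) \leq 2^{j+N} \eps^N$, which gives the first bound. The second expectation is at most
\[ \sum_{N > \delta j} \left( (2K)^{1 + 1/\delta} \eps \right)^N \leq \sum_{N > \delta j} \left( \sqrt{\eps}/2 \right)^N \leq \eps^{\delta j/2}. \]

(c) If $d \geq j$, bound the integrand by $(KB)^{s_d}$ and use (b). Suppose that $d < j$. On $\{H_j \leq j/(2K)\}$, part (a) gives $\E[K^{s_d} \mid H_j] \leq (2K)^d$. On the complement the integrand is at most $(KB)^{s_j}$, and contributes at most $1$ by (b).

(d) Suppose that the rule stops at stage $l$, on relative rank $j$. Let $Y$ be the position in $S^n_l$ of the $d$\textsuperscript{th} element of $S^n_k$. Given the relative ranks up to the stopping stage, $S^n_l$ is uniform. By (c), the expectation in question is at most $\E[K_1^Y (1 + Q^n_j(l))]$, where $K_1 = 4KB$.

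The position of the same element in $S^n_{l-1}$ is at least $Y - 1$ and at most $s_d$, and is a nonincreasing function of $\rho_{k+1}, \ldots, \rho_{l-1}$. Conditioning on $(l, j)$ leaves these relative ranks independent and makes them stochastically larger. Hence $\E[K_1^Y \mid l, j] \leq K_1 \E K_1^{s_d} \leq C$. Since $\E\, Q^n_j(l) = V^n(k)$, we are done.
\end{proof}

By Fatou's lemma, (d) also shows that $K^{s_d(t)} q(R_t)$ is integrable for all $d$ when $t$ is close enough to $1$.

We next compute how information about $S_t$ changes the value of continuing. For $t_1 \leq y < 1$, put
\[ \Gamma_y = \frac{1}{1-y} \sum_{\substack{i < s_{m(y)}(y) \\ i \notin S_y}} \left( V(y) - q(i) \right). \]
The sum runs over the hidden slips which would be accepted if they arrived at time $y$. It depends only on the first $m(y)$ gaps of $S_y$. For $t \leq y$ we have $s_j(t) = s_{Y_j}(y)$, where the indices $Y_j \geq j$ are $\mathcal{H}_y$-measurable and $\E[Y_{j+1} - Y_j] = y/t$.

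\begin{lemma} \label{covariance}
Let $t_1 \leq t < 1$, and let $Z = z(s_1(t), \ldots, s_d(t)) \geq 0$ be such that $Z$ and $Z q(R_t)$ are integrable. If $q$ is unbounded, assume also that $d \leq m(t)$ and that $\E\, z(s_1(y), \ldots, s_d(y))$ is bounded as $y \to 1$. Then
\begin{equation} \label{cov}
\Cov(Z, q(R_t)) = -\int_t^1 \E\left[ \Cov(Z, \Gamma_y \mid \mathcal{H}_y); \sigma_t > y \right] dy,
\end{equation}
the integral being improper at $1$. Moreover, $V$ is locally absolutely continuous on $[t_1, 1)$, and almost everywhere there
\begin{equation} \label{ode}
V'(y) = \E\, \Gamma_y = \frac{1}{y} \sum_{j \leq m(y)} \left( V(y) - Q_j(y) \right).
\end{equation}
If $q$ is bounded and $j \leq m = m(y)$, then the $j$\textsuperscript{th} gap of $S_y$ satisfies
\begin{equation} \label{gap}
\Cov(h_j, \Gamma_y) = \frac{V(y) - Q_j(y)}{y} + \frac{1-y}{y^2} \left( V(y) - Q_{m+1}(y) \right).
\end{equation}
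\end{lemma}
\begin{proof}
Write $\sigma = \sigma_t$ and $R = R_t$. Each hidden slip arrives at rate $1/(1-y)$. So for $t' < 1$ and $\phi \geq 0$,
\begin{equation} \label{rate}
\E[Z \phi(\sigma, R); \sigma \leq t'] = \int_t^{t'} \E \Big[ Z \sum_{i < s_{m(y)}(y),\ i \notin S_y} \phi(y, i);\ \sigma > y \Big] \frac{dy}{1-y}.
\end{equation}
Take $Z = 1$, with $\phi = 1$ and with $\phi = q$, and differentiate the identity $V(t) = \E[q(R); \sigma \leq y] + P(\sigma > y) V(y)$ in $y$. This gives $V' = \E\, \Gamma_y$. The second equality of (\ref{ode}) holds because $P(i < s_m, i \notin S_y) = (1-y) P(s_m \geq i)$, while $\sum_{j \leq m} P(s_j = i) = y P(s_m \geq i)$.

Next, we have
\[ q(R) \one_{\sigma \leq t'} + V(t') \one_{\sigma > t'} - V(t) = -\left( V(\sigma) - q(R) \right) \one_{\sigma \leq t'} + \int_t^{t'} \one_{\sigma > y} V'(y)\, dy. \]
Multiply by $Z$ and take expectations. By (\ref{rate}), the right side becomes $-\int_t^{t'} \E[Z (\Gamma_y - \E\, \Gamma_y); \sigma > y]\, dy$. This has the integrand of (\ref{cov}), since $\{\sigma > y\} \in \mathcal{H}_y$ and $\Gamma_y$ is independent of $\mathcal{H}_y$.

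The left side tends to $\Cov(Z, q(R))$ as $t' \to 1$. For bounded $q$ this follows from $V(t') \to q(\infty)$. For unbounded $q$ we have $\sigma < 1$ almost surely, and $s_1, \ldots, s_d$ do not change between $t$ and $\sigma$. Therefore $V(t')\, \E[Z; \sigma > t'] \leq C V(t') P(\sigma > t') = C\, \E[q(R); \sigma > t'] \to 0$.

For (\ref{gap}), let $\Lambda_l = \sum_{i < s_l,\, i \notin S_y} (V(y) - q(i))$. As above, $\E \Lambda_l = \frac{1-y}{y} \sum_{i \leq l} (V(y) - Q_i(y))$. Size-biasing the geometric variable $h_j$ adds to it one plus an independent copy. This has the same effect as deleting the $j$\textsuperscript{th} element of $S_y$. Hence $\E[h_j \Lambda_m] = \frac{1-y}{y} (\E \Lambda_{m+1} + V(y) - Q_j(y))$, and (\ref{gap}) follows.
\end{proof}

\subsection{A prior which preserves the ties}
For $t_r < 1$, put
\[ a_r = q(R_{t_r}) - q(s_r(t_r)). \]
This is the advantage of stopping over continuing, on relative rank $r$ at its cutoff. By Lemma \ref{limit}(c), $\E\, a_r = 0$ for all the indices $r$ used below.

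Given nonnegative weights $w = (w_1, w_2, \ldots)$, we set $w_0 = 0$ and
\[ Z_g = \sum_{s_g \leq G < s_{g+1}} w_G \qquad (g \geq 0). \]
This is the total weight of those $G$ for which exactly $g$ high slips have been seen. In expressions involving $a_r$, the variables $s_j$, $h_j$, and $Z_g$ refer to $S_{t_r}$.

\begin{proposition} \label{prior}
Suppose that $\gamma_n \to 0$ along a sequence as in Lemma \ref{limit}. Then there are weights $w \geq 0$, not all zero, with $w_G \leq C K^G$ for some $K$, such that
\begin{equation} \label{ties}
\E[a_r Z_g] = 0 \quad \text{for all } g \geq 1.
\end{equation}
If $q$ is bounded, this holds for every $r$ with $t_r < 1$, and one can take $K < 1/(1 - t_1)$. If $q$ is unbounded, it holds for all sufficiently large $r$.
\end{proposition}
\begin{proof}
Linear programming duality, applied to (\ref{lp}), gives $w^n_0, \ldots, w^n_n \geq 0$ with $w^n_1 \geq 1$ and
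\begin{equation} \label{dual}
\sum_G w^n_G D(G) \leq \gamma_n \quad \text{for every gain } D.
\end{equation}
Every rule used below has $D(0) = 0$, so we discard $w^n_0$. We take $n$ large throughout. For fixed $r$ and $g \geq 1$, put
\[ A^n_k(G) = \E\left[ q(R^n_k) - q(s_r);\ |S^n_k \cap [G]| = g \right], \]
where $s_r$ refers to $S^n_k$. The first two steps prevent the weights from escaping to large $G$.

\textit{Step 1: a bound for bounded $q$.} Choose $M$ with $q(M) > \bar{v}$, and then a small $\delta > 0$. Put $t_0 = t_1 - \delta^2$ and $k_0 = \lfloor t_0 n \rfloor$. Consider the following rule. Player 2 passes the first $k_1 - 1$ slips, as $\tau_n$ does. If one of these is high but none of the first $k_0$ is, he disregards the first $k_0$ slips and follows $\tau_{n - k_0}$ on the rest. Otherwise he follows $\tau_n$. For small $\delta$ this is a legitimate rule: by the first assertion of Lemma \ref{limit}, $\tau_{n - k_0}$ would not yet have stopped.

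Let $F$ be the event that none of the first $k_0$ slips is high. Its probability is $\pi_G = (n - k_0)_G / (n)_G$, in falling factorials. The two rules agree off $F$. Suppose that $\pi_G > 0$ and condition on $F$. In this step, $o(1)$ refers to $G \to \infty$, uniformly in $n$.

With probability $1 - o(1)$, Player 2 switches to $\tau_{n - k_0}$. The remaining slips include all of $[G]$, so that rule's expected loss is at most $v_{n - k_0} + 1 - q(G) \leq \bar{v} + o(1)$.

To estimate the loss of $\tau_n$, consider the $\lfloor \delta n \rfloor$ stages after $k_0$. The best slip in this block is high with probability $1 - o(1)$, and appears before stage $k_1$ with probability at most $2\delta$. So $\tau_n$ stops within the block with probability at least $1 - 2\delta - o(1)$. For $G \geq M$, the block meets $[M]$ with probability at most $M\delta / (1 - t_1)$. The expected loss of $\tau_n$ is thus at least
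\[ q(M) \left( 1 - 2\delta - \frac{M\delta}{1 - t_1} \right) - o(1). \]
We fix $\delta$ so small that the first term exceeds $\bar{v}$. There is then $L$ such that $D(G) \geq c \pi_G$ for all $G > L$. Also, $D \geq -1$.

Divide $w^n$ by $w^n_1 + \cdots + w^n_L \geq 1$. This preserves (\ref{dual}), which now gives $w^n_G \pi_G \leq C$. Note that $\pi_G \to (1 - t_0)^G$ as $n \to \infty$. If $k/n \to t_r < 1$, then
\[ |A^n_k(G)| \leq \binom{G}{g} \frac{(k)_g (n-k)_{G-g}}{(n)_G} \leq C G^g \left( \frac{n-k}{n - k_0 - g} \right)^{G-g} \pi_G. \]
As $t_r > t_0$, the terms $w^n_G |A^n_k(G)|$ have a summable bound which does not depend on $n$.

\textit{Step 2: a bound for unbounded $q$.} Fix $t_* \in (t_2, 1)$ and put $K = e/(1 - t_*)$. Fix $t' \in (t_*, 1)$ so close to $1$ that Lemma \ref{tails} applies near $t'$ with $2K$ in place of $K$. Let $k_* = \lfloor t_* n \rfloor$ and $k' = \lfloor t' n \rfloor$. Let $F$ now be the event that $\tau_n > k_*$ and that exactly one of the first $k_*$ slips is high.

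Player 2 follows $\tau_n$, except on $F$ during stages $k_* + 1, \ldots, k'$. There he passes all slips which are not high, keeps the second high slip if it beats the first, and keeps the third high slip in any case.

Let $3 \leq G \leq n - k_* + 1$. Given $F$, the ranks $I_1, I_2, I_3$ of the first three high slips form a uniform triple of distinct elements of $[G]$. Since $k_* \geq k_2$, the rule $\tau_n$ keeps either $I_2$ or a slip which is not high, and so loses at least $q(I_2)$. Let $I = I_2$ if $I_2 < I_1$, and $I = I_3$ otherwise. The new rule loses at most $q(I) + q(R^n_{k'}) \one_{s_3 > G}$, where $s_3$ refers to $S^n_{k'}$. Averaging over the six orders of the triple gives, for large $G$,
\[ \E[q(I_2) - q(I) \mid F] = \tfrac16\, \E\left[ q(\max_i I_i) - q(\min_i I_i) \right] \geq c/G, \]
because $\min_i I_i = 1$ with probability $3/G$. Moreover, by $(a/j)^j \leq \binom{a}{j} \leq (ea/j)^j$,
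\[ P(F) = P(\tau_n > k_*) \cdot \frac{k_* G}{n} \binom{n - k_*}{G-1} \Big/ \binom{n-1}{G-1} \geq c\, G K^{-G}. \]
Lemma \ref{tails}(d) now gives $D(G) \geq c K^{-G} - C (2K)^{-G}$.

There is thus $L$ with $D(G) \geq c K^{-G}$ for $L < G \leq n - k_* + 1$. For larger $G$ the event $F$ is impossible, and $D(G) = 0$. For $G \leq L$ we have $D(G) \geq -q(L) - V^n(k') \geq -C$. Normalizing as in Step 1, we obtain $w^n_G \leq C K^G$ for $G \leq n - k_* + 1$.

Let $r$ be so large that $t_r > t'$, and let $k/n \to t_r$. Then $A^n_k(G) = 0$ for $G > n - k_* + 1$. The event in the definition of $A^n_k(G)$ implies $s_{g+1} > G$, so $|A^n_k(G)| \leq C (2K)^{-G}$ by Lemma \ref{tails}(c) and (d). Again $w^n_G |A^n_k(G)|$ has a summable bound which does not depend on $n$.

\textit{Step 3: the equations.} In either case, pass to a subsequence along which $w^n_G \to w_G$ for all $G$. The limit satisfies the stated growth bound, and $w_1 + \cdots + w_L = 1$. By Lemma \ref{limit}(b) and dominated convergence,
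\begin{equation} \label{converge}
\sum_G w^n_G A^n_k(G) \to \E[a_r Z_g] \quad \text{whenever } k/n \to t_r.
\end{equation}
Let $\ell = 1 + \lfloor n \sqrt{\gamma_n} \rfloor = o(n)$, and consider the window of stages $k_r - \ell, \ldots, k_r - 1$. Player 2 follows $\tau_n$, with one exception. At the first stage in the window which has relative rank $r$, he reverses its decision if exactly $g$ of the uncovered slips are high.

Let $p_k$ be the probability that this first stage is $k$ and that $\tau_n \geq k$. This event depends only on $\rho_1, \ldots, \rho_k$, so the gain is $\sum_k p_k A^n_k(G)$. By Lemma \ref{limit}(b) and $\ell = o(n)$, we have $p_k \geq c/n$ throughout the window. By (\ref{dual}), some $k$ in the window satisfies $\sum_G w^n_G A^n_k(G) \leq C \sqrt{\gamma_n}$. So (\ref{converge}) gives $\E[a_r Z_g] \leq 0$. For the window $k_r, \ldots, k_r + \ell - 1$, the same construction has gain $-\sum_k p_k A^n_k(G)$, and gives the opposite inequality.
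\end{proof}

\subsection{No such prior exists}
Put
\[ u_j = 1 - \frac{q(j)}{q(\infty)}, \qquad U_g = u_1 + \cdots + u_g, \qquad U = \sum_j u_j. \]
Thus $U_0 = 0$, $u_1 = 1$, and $u$ is nonincreasing. If $q$ is bounded then $u = 1 - q$, and we put $u_\infty = 0$. If $q$ is unbounded then $u_j = 1$ for all $j$. We first show that the late cutoffs force the weights to decrease.

\begin{lemma} \label{late}
Suppose that $q$ is not eventually constant, and that $0 \leq w_G \leq C K^G$. If $g \geq 0$ and $w_{g+1} U_{g+1} > w_g U_g$, then $\E[a_r Z_g] < 0$ for infinitely many $r$.
\end{lemma}
\begin{proof}
Here $t_r < 1$ for all $r$. We may assume that $K \geq 2$. Let $d = g + 1$ and $h = (h_1, \ldots, h_d)$. Then $Z = Z_g$ is a function $z(h) \leq C K^{H_d}$. Writing $e_j$ for the unit vectors, we have
\begin{equation} \label{values}
z(0) = w_g, \qquad z(e_j) = w_{g+1} \quad (j \leq g), \qquad z(e_d) = w_g + w_{g+1}.
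\end{equation}
For $r \geq d$, the vector $h$ does not change between time $t_r$ and time $\sigma = \sigma_{t_r}$. For large $r$, Lemma \ref{covariance} therefore gives
\begin{equation} \label{split}
-\E[a_r Z] = \Cov_{t_r}(Z, q(s_r)) + \int_{t_r}^1 P(\sigma > y) \Cov_y(Z, \Gamma_y)\, dy,
\end{equation}
where a subscript indicates the time at which all the variables are evaluated.

\textit{The integrand.} Let $y \to 1$, and write $\eps = 1 - y$, $m = m(y)$, and $V = V(y)$. We split the sum defining $\Gamma_y$ at $s_d$. The variable $s' = s_m - s_d$ is independent of $h$, and the slip $s_d + i$ occurs in the sum with probability $\eps P(s' \geq i)$. Hence
\[ \E[\Gamma_y \mid h] = \text{const} + \frac{1}{\eps} \sum_{i < s_d,\ i \notin S_y} (V - q(i)) - \Theta(H_d), \qquad \Theta(N) = \E \sum_{i=1}^{s'} \left( q(d + N + i) - q(d + i) \right). \]
Telescoping shows that $0 \leq \Theta(H_d) \leq H_d\, \E[q(s_m) \mid h]$.

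The event $h = e_j$ has probability $y^d \eps$, and on it the only hidden slip before $s_d$ is $j$. By (\ref{values}), the covariance of $Z$ with the middle term is
\[ \sum_{j \leq d} (z(e_j) - z(0))(V - q(j)) + O(\eps V) = V \cdot \left( w_{g+1} U_{g+1} - w_g U_g + o(1) \right). \]
For the last term, we split according to whether $H_m \leq \delta m$, for any small $\delta$. Lemma \ref{tails}(a) and (b) give
\[ \Cov(Z, \Theta(H_d)) \leq C\, \E[(2K)^{H_d} q(s_m); H_d \geq 1] \leq C \left( (1 - 2K\delta)^{-d} - 1 \right) Q_m(y) + C \eps^{\delta m/2}. \]
Since $Q_m(y) \leq V$ and $\delta$ is arbitrary, this covariance is at most $o(V)$. We conclude that $\Cov_y(Z, \Gamma_y) \geq c > 0$ for all $y$ near $1$.

\textit{The first term.} Now write $\eps = 1 - t_r$, and let $\psi(N) = \E[Z \mid H_r = N]$. A uniform vector $(h_1, \ldots, h_r)$ with sum $N$ becomes a uniform vector with sum $N + 1$ if we increase its $j$\textsuperscript{th} entry with probability $(h_j + 1)/(N + r)$. So
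\[ (N + r)(\psi(N+1) - \psi(N)) = \E \Big[ \sum_{j \leq d} (h_j + 1)(z(h + e_j) - z(h)) \ \Big|\ H_r = N \Big]. \]
At $h = 0$ the integrand equals $(g+1) w_{g+1} - g w_g$. This is positive by hypothesis, since $U_{g+1}/U_g \leq (g+1)/g$ for $g \geq 1$. Elsewhere the integrand is $O((2K)^{H_d})$. By Lemma \ref{tails}(a), there is $\delta > 0$, independent of $r$, such that $\psi$ is increasing on $N \leq \delta r$.

Let $N$ and $N'$ be independent copies of $H_r$. The first term of (\ref{split}) equals $\frac12 \E[(\psi(N) - \psi(N'))(q(r + N) - q(r + N'))]$, and the pairs with $N, N' \leq \delta r$ contribute nonnegatively. By Lemma \ref{tails}(b), it is therefore at least
\[ -\E[Z; H_r > \delta r]\, \E\, q(s_r) - \E Z\, \E[q(s_r); H_r > \delta r] \geq -C (2B)^r \eps^{\delta r/2} = -o(\eps / r^2). \]

\textit{The choice of $r$.} There are infinitely many $r$ with $t_{r+1} - t_r \geq (1 - t_r)/r^2$. Otherwise the positivity of $\prod_{r \geq 2} (1 - r^{-2})$ would keep $1 - t_r$ away from zero. For large such $r$ and $t_r \leq y < t_r + \eps/r^2$, we have $P(\sigma > y) = (t_r/y)^r \geq \frac12$. The integral in (\ref{split}) is then at least $c \eps / r^2$, and so (\ref{split}) is positive.
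\end{proof}

\begin{proposition} \label{none}
No weights $w$ have the properties listed in Proposition \ref{prior}.
\end{proposition}
\begin{proof}
Suppose that $w$ has them. In the first three cases below we assume that $q$ is not eventually constant. Lemma \ref{late} and (\ref{ties}) then give
\begin{equation} \label{decrease}
w_{g+1} U_{g+1} \leq w_g U_g \qquad (g \geq 1).
\end{equation}
In particular $w_1 \geq w_2 \geq \cdots$, and $w_1 > 0$. So Lemma \ref{late} applies with $g = 0$. Put $W(s) = \sum_{G < s} w_G$, so that $W(s_g) = Z_0 + \cdots + Z_{g-1}$. By (\ref{ties}), there are arbitrarily large $r$ for which
\begin{equation} \label{negative}
\E[a_r W(s_g)] = \E[a_r Z_0] < 0 \quad \text{for all } g \geq 1.
\end{equation}
In Cases 1 and 2 we fix a large such $r$, write $t = t_r$, and let $g \to \infty$.

\textit{Case 1: $q$ is unbounded.} By (\ref{decrease}), $G w_G$ decreases to some $\kappa \geq 0$. Let $X_g = W(s_g) - W(g)$. Since $s_g / g \to 1/t$, we have $X_g \to \kappa \log(1/t)$ almost surely. Also $0 \leq X_g \leq w_1 s_g / g$, so $X_g$ is bounded in $L^2$. As $q(s_r) \in L^2$ by Lemma \ref{tails}(b), we get $\E[q(s_r) X_g] \to Q_r(t)\, \kappa \log(1/t)$. Fatou's lemma gives $\liminf \E[q(R_t) X_g] \geq V(t)\, \kappa \log(1/t)$. Since $V(t) = Q_r(t)$, it follows that $\liminf \E[a_r W(s_g)] \geq 0$. This contradicts (\ref{negative}).

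\textit{Case 2: $q$ is bounded and $w_G \to 0$.} Consider two functions of the gaps of $S_y$, with Lipschitz constants $\alpha_j$ and $\beta_j$ in $h_j$. By the martingale difference decomposition, their covariance is at most $\sum_j \alpha_j \beta_j (1-y)/y^2$ in absolute value.

For $Y \geq g$, the function $W(s_Y)$ is $w_g$-Lipschitz in each gap. The function $(1-y)\Gamma_y$ is $2$-Lipschitz in each of the first $m(y)$ gaps. Indeed, enlarging a gap by one adds a term of size at most $1$, and shifts the later terms by a total of at most $\sum_i (q(i+1) - q(i)) = 1$. By (\ref{cov}),
\[ |\Cov(W(s_g), q(R_t))| \leq \frac{2 w_g}{t} \int_t^1 P(\sigma_t > y) \frac{m(y)}{y}\, dy \leq \frac{2 w_g}{t}, \]
because the last integral is $P(\sigma_t < 1)$. Similarly $|\Cov(W(s_g), q(s_r))| \leq r w_g / t^2$. So $\E[a_r W(s_g)] \to 0$, which contradicts (\ref{negative}).

\textit{Case 3: $q$ is bounded and $\inf_{G \geq 1} w_G > 0$.} Now (\ref{decrease}) forces $U < \infty$, and so $\theta_r := \sup_{i \geq r} i u_i \to 0$. We will contradict (\ref{ties}) for $g = r$, as $r \to \infty$.

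The terms in (\ref{ode}) are nonnegative and tend to $u_j$ as $y \to 1$. Hence
\begin{equation} \label{slope}
1 - V(y) \geq (1 - o(1))\, U (1 - y).
\end{equation}
Since $1 - V(t_j) = 1 - Q_j(t_j) \leq u_j$, it follows that $1 - t_j = O(u_j)$. Thus $t_r^r \to 1$ and $\Pi_r := \prod_{j > r} t_j \to 1$.

Write $t = t_r$, and let $A(G) = \E[a_r; |S_t \cap [G]| = r]$ for $G \geq r$. We condition on the event in this definition, recalling that $a_r = u_{s_r} - u_{R_t}$. A slip beyond $G$ which arrives after $t$, with relative rank $j$ among the slips beyond $G$, has true relative rank at least $r + j$. Let $\Omega$ be the event that, for every $j \geq 1$, no such slip arrives after $t_{r+j}$. It has probability $\Pi_r$ and is independent of $T_1, \ldots, T_G$. On $\Omega$, no slip beyond $G$ is accepted.

For $G = r$ we have $a_r \geq 0$, and $a_r = u_r$ on $\Omega$. So $A(r) \geq t^r \Pi_r u_r = (1 - o(1)) u_r$.

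Let $G > r$. With conditional probability $1/G$, slip $1$ is the next element of $[G]$ to arrive. So the conditional mean of $u_{R_t}$ is at least $\Pi_r / G$. On the other hand, $s_r$ is the maximum of a uniform $r$-subset of $[G]$, and so the conditional mean of $u_{s_r}$ is at most
\[ \theta_r \sum_{s=r}^G \frac{1}{s-1} \binom{s-1}{r-1} \Big/ \binom{G}{r} = \frac{r \theta_r}{(r-1) G}. \]
For large $r$, therefore, $A(G) \leq 0$ for all $G > r$.

Next, $\sum_G A(G) = \E[a_r (s_{r+1} - s_r)] = \Cov(s_{r+1} - s_r, q(R_t))$, since $s_{r+1} - s_r$ is independent of $s_r$. At a time $y \geq t$, this difference is the sum of $h_j + 1$ over the gaps of $S_y$ with $Y_r < j \leq Y_{r+1}$. Each such $j$ exceeds $r$, so (\ref{gap}) and Lemma \ref{limit}(c) give $\Cov(h_j, \Gamma_y) \leq (V(y) - q(r+1))^+ / y$. By (\ref{cov}) and (\ref{slope}),
\[ \sum_G A(G) \geq -\frac{1}{t} \int_t^1 \left( u_{r+1} - (1 - V(y)) \right)^+ dy \geq -(1 + o(1)) \frac{u_{r+1}^2}{2U}. \]
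Finally, (\ref{decrease}) gives $w_r - w_{r+1} \geq w_{r+1} u_{r+1} / U$. Combining these facts, and using $w_G \leq w_{r+1}$ for $G > r$, we get
\begin{align*}
\E[a_r Z_r] = \sum_G w_G A(G) &\geq (w_r - w_{r+1}) A(r) + w_{r+1} \sum_G A(G) \\
&\geq \frac{w_{r+1} u_{r+1}}{U} \left( (1 - o(1))\, u_r - (1 + o(1)) \frac{u_{r+1}}{2} \right) > 0.
\end{align*}
This contradicts (\ref{ties}).

\textit{Case 4: $q$ is eventually constant.} Let $b$ be the last index with $u_b > 0$. The hypothesis on $q$ says exactly that $b \geq 2$. We have $t_b < 1 = t_{b+1}$, and (\ref{ties}) holds for all $r \leq b$.

We first show that $w_G$ is constant for $G \geq b$. Let $t = t_b$ and $\eps = 1 - t$. From time $t$ on, the rule selects a uniformly random hidden slip before $s_b$, if there is one. The mean of $a_b$ given $H_b = N$ is thus $u_b$ if $N = 0$, and $-U/(b + N - 1)$ otherwise. Since $\E\, a_b = 0$, the numbers
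\[ \nu_N = \frac{U}{u_b (b + N - 1)} \binom{b + N - 1}{N} \eps^N \qquad (N \geq 1) \]
form a probability distribution. Put $\Delta_i = w_{b+i} - \sum_N \nu_N w_{b+i+N}$ for $i \geq 0$. The gaps after $s_b$ are independent of $(a_b, s_b)$. Writing $G = s_b + i$, we find for $j \geq 0$ that
\[ 0 = \E[a_b Z_{b+j}] = u_b t^{b+j} \sum_{i \geq j} \Delta_i \binom{i}{j} \eps^{i-j}. \]
We have $|\Delta_i| \leq C K^i$ with $K \eps < 1$. So $\sum_i \Delta_i \zeta^i$ is analytic in a disc containing $\eps$, and it vanishes there with all its derivatives. Hence every $\Delta_i$ is zero, that is,
\[ w_G = \sum_{N \geq 1} \nu_N w_{G+N} \qquad (G \geq b). \]
Equations of this kind are solved by a lemma of Shanbhag \cite{Shanbhag}; here is a direct argument. The sum $\sum_{N \geq 0} w_{G+N} \sum_{l > N} \nu_l$ is finite, and the equation says that it does not depend on $G \geq b$. Its first term is $w_G$, so $w$ is bounded. Iterating the equation gives $w_G = \E\, w_{G + X_l}$, where $X_l$ is a sum of $l$ independent samples from $\nu$. As $\nu_1, \nu_2 > 0$, the total variation distance between $X_l$ and $X_l + 1$ tends to zero. So $w_G$ equals a constant $\kappa \geq 0$ for $G \geq b$.

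We now use $g = b - 1 \geq 1$. With $\eta = w_{b-1} - \kappa$, we have
\[ Z_{b-1} = \kappa (s_b - s_{b-1}) + \eta \one_{s_{b-1} = b-1}. \]
We evaluate (\ref{ties}) for $r = 1$ and for $r = b$, so let $t$ be either $t_1$ or $t_b$.

Given $s_{b-1} = b - 1$, an event of probability $t^{b-1}$, the rule started at $t$ cannot stop before $t_b$. The conditional mean $\beta$ of $u_{R_t}$ is therefore the same for both values of $t$, and $\beta < 1$.

In (\ref{cov}) with $Z = s_b - s_{b-1}$, the conditional covariance vanishes unless $y \geq t_b$ and $Y_{b-1} = b - 1$. For such $y$ we have $P(\sigma_t > y, Y_{b-1} = b-1) = (t/y)^{b-1} (t_b / y)$. Moreover $Q_b(y) = 1 - u_b y^b$ and $Q_{b+1}(y) = 1$. So (\ref{gap}) gives
\[ \Cov(s_b - s_{b-1}, q(R_t)) = -t^{b-1} \lambda, \qquad \lambda = t_b \int_{t_b}^1 \left( \frac{u_b}{y} - \frac{1 - V(y)}{y^{b+2}} \right) dy. \]
The covariance of $s_b - s_{b-1}$ with $q(s_1)$ is zero, and its covariance with $q(s_b)$ is $u_b t^{b-1}(1-t)$. After division by $t^{b-1}$, the two equations read
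\begin{align}
\eta (1 - \beta) &= \kappa \lambda, \label{first} \\
\eta (u_b t_b - \beta) &= \kappa \lambda + \kappa u_b (1 - t_b). \label{last}
\end{align}

We claim that $\lambda > 0$. Since $\sum_j (1 - Q_j(y)) = yU$, equation (\ref{ode}) gives $1 - V(y) = U y^b \int_y^1 z^{-b}\, dz$ on $[t_b, 1)$. The tie at $t_b$ then says that $U z^{-b} / u_b$ is a probability density on $[t_b, 1]$. Let $X$ have this density. Exchanging the order of integration gives
\[ \lambda = t_b u_b \left( \log \frac{1}{t_b} - \frac{1}{t_b} + \E \frac{1}{X} \right). \]
We have $1/t_b - 1 \leq \int_{t_b}^1 z^{-b}\, dz = u_b / U \leq \frac12$, so $t_b \geq \frac23$. The density is decreasing, so $\E[1/X] \geq 1/\E X \geq 2/(1 + t_b)$. Therefore
\[ \frac{1}{t_b} - \E \frac{1}{X} \leq \frac{1 - t_b}{t_b (1 + t_b)} < 1 - t_b \leq \log \frac{1}{t_b}, \]
which proves the claim.

Equation (\ref{first}) now gives $\eta \geq 0$. Subtracting (\ref{last}) from it gives $\eta (1 - u_b t_b) = -\kappa u_b (1 - t_b)$. Hence $\kappa = 0$, and there is a largest $g \geq 1$ with $w_g > 0$. For this $g$,
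\[ \E[a_1 Z_g] = w_g\, \E[q(R_{t_1}); s_g = g] > 0, \]
since with positive probability all of $[b + g]$ arrives before $t_1$. This contradicts (\ref{ties}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\liminf \gamma_n = 0$, we can choose a sequence along which $\gamma_n \to 0$ and each $k^n_r / n$ converges. Propositions \ref{prior} and \ref{none} then contradict each other. So $\gamma_n \geq \gamma > 0$ for all large $n$. Under Strategy \ref{strategy} the gain is nonnegative for every threshold. It is at least $\gamma$ when the threshold falls between $x_2$ and $x_1$, which happens with probability $f(x_1) - f(x_2)$.
\end{proof}

\begin{remark}
Case 4 shows where googol escapes. The equations with $g \geq b$ are solved by constant weights, and the conflict arises only at $g = b - 1$. For $b = 1$ this is the situation in which no high slip has been seen, and Proposition \ref{prior} supplies no equation for it. Player 2 cannot safely deviate there, because there may be no high slips at all.
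\end{remark}

\appendix
\section{Rapidly growing losses: further directions}
Some restriction on the growth of $q$ is needed in Theorem \ref{main}. We show this with a scale mixture of uniform distributions, of the kind used for googol in \cite{Ferguson, Gnedin94}, turned here toward the worst slip.

\begin{proposition} \label{fast}
Let $q \geq 0$ be nondecreasing, let $n \geq 3$, and suppose that $q(n) > n!\, q(n-1)$. Then a $q$-noninformative distribution on $n$ numbers exists.
\end{proposition}
\begin{proof}
Player 1 draws $\theta > 0$ with density proportional to $\theta^{-1} \min(\theta, 1/\theta)^\delta$, and then draws $n$ independent uniform numbers from $(-\theta, 0)$. Condition on the first $k < n$ numbers, let $-M$ be the least of them, and let $p = M/\theta$. The conditional density of $p$ on $(0, 1)$ is proportional to $p^{k-1} \omega(p)$, where $p^\delta \leq \omega(p) \leq p^{-\delta}$. As $\delta \to 0$ it tends to $k p^{k-1}$ in $L^1$, uniformly in the observations.

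The probability that the worst slip has already appeared is $\E\, p^{n-k}$, which tends to $k/n$. The probability that each remaining slip will be the worst so far is $\E (1-p)^{n-k} / (n-k)!$, which tends to $k!/n!$.

Let $\tau$ be the rank rule which keeps the first slip that is not the worst so far, or else the last slip. In the limit, the expected loss from continuing with $\tau$ after stage $k$ lies between $q(n)\, k!/n!$ and $q(n)\, k!/n! + q(n-1)$. If the current slip is not the worst so far, stopping costs at most $q(n-1)$, which is strictly less. If it is the worst so far, stopping costs at least $q(n)\, k/n$ in the limit. This is strictly more, because $k/n - k!/n! \geq 1/n!$ for $n \geq 3$. These comparisons persist for small $\delta > 0$. By backward induction, $\tau$ is then optimal among all stopping rules.
\end{proof}

A positive loss with $q(i) > i!\, q(i-1)$ for all $i \geq 2$ thus has noninformative distributions for all $n \geq 3$. So the hypothesis of bounded risk cannot be removed from Theorem \ref{main}. Making this loss constant from rank $N$ onward gives a bounded loss which has noninformative distributions for $3 \leq n \leq N$. So $n_0$ must depend on $q$.

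Two questions remain. We do not know at what rate of growth the behavior of Theorem \ref{main} gives way to that of Proposition \ref{fast}. For the expected rank, Theorem \ref{main} and \cite{GK} leave at most finitely many $n$, all odd, for which a noninformative distribution can exist, and we have not determined them.

\end{document}
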